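# The Privacy-Utility Frontier for Finite-Memory Time Series Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-pass filtering has been proposed as a way to protect a time series without the damage that added noise does to its autocovariances. We study all mechanisms, including nonlinear ones, that compute each released value from a stationary random key and the observations within $M$ time steps. Utility means that long-run sample autocovariances are preserved to within $\varepsilon$ in mean, at every lag and for every stationary input of mean square at most one. We prove that on inputs with bounded fourth moment, every such mechanism is within $O(\varepsilon\log^2 M)$ in mean square of a random all-pass filter. For ergodic data, an attacker who sees the whole release, and an auxiliary series with coherence bounded below, recovers the data to the same order of accuracy. For Gaussian series under two-sided spectral bounds, the best attainable privacy has order $\min(1,\varepsilon\log^2M)$ once $M$ exceeds a fixed power of $1/\varepsilon$. If third-order moments must also be preserved, then on bounded inputs the mechanism is within $O(\varepsilon)$ of a random time shift, however large $M$ is. For finite-memory mechanisms with model-free utility, this gives a negative answer to the question of McElroy, Roy and Hore on higher-order analogues of all-pass filters.

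## 1 Introduction

An agency that publishes a sensitive time series wants to conceal its values while leaving its dynamics intact. Added noise trades one goal against the other: noise of variance $\varepsilon$ distorts the autocorrelations by order $\varepsilon$, and leaves an attacker with a squared error of order $\varepsilon$. The basic question is whether any mechanism offers a much better trade.

McElroy, Roy and Hore [12] propose FLIP, which passes the series through a randomly chosen all-pass filter. Its utility guarantee needs no model, since every autocovariance of every stationary input is preserved. The filter can also make the released and sensitive values at the same time point uncorrelated, given the attacker's auxiliary series. The authors close by asking for an analogue of the all-pass filter that preserves higher-order structure, such as polyspectra. A multivariate version of FLIP is given in [5]. Both papers work with linear filters.

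Another line of work studies spectral estimation under local differential privacy [9, 3, 6]. There the output is used by a purpose-built estimator, and need not resemble the original series. For tabular data, Liu, Giannella and Kargupta [11] show that side information can undo a secret orthogonal transformation. Lii and Rosenblatt [10] show that the bispectrum reveals the phase of a linear filter, which explains why linear all-pass filters generally lack third-order utility.

The closest mathematical precedents lie outside the privacy literature. Kalton [7] proved that an approximate isometry of the unit ball of $\mathbb R^n$ is close to a true isometry, with a sharp loss of $\log n$. The logarithm goes back to the nonlinear maps of Kalton and Peck [8]. We borrow from these works both dyadic splitting and the use of coefficients that vary slowly with the logarithm of an amplitude. Our third-order argument uses the linearity test and self-correction of Blum, Luby and Rubinfeld [2], their Fourier analysis [1], and noise tests in the manner of Håstad [4].

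To our knowledge, no earlier result limits what a nonlinear mechanism can achieve under FLIP's kind of utility guarantee. We make three contributions for mechanisms with memory $M$ and autocovariance error $\varepsilon$. First, every such mechanism is close to a random all-pass filter when $\varepsilon\log^2M$ is small (Theorem 4). Second, for a broad class of Gaussian series we find the order of the privacy-utility frontier when $M\ge\varepsilon^{-41}$ (Theorem 8). Noise addition can be beaten, but a fixed level of privacy requires memory $\exp\{\Theta(\varepsilon^{-1/2})\}$. Third, preserving third-order moments as well leaves only approximate time shifts (Theorem 9). Proofs are in the Appendix.

## 2 A Privacy-Utility Framework for Nonlinear Mechanisms

Let $\{X_t\}$ be the sensitive series, $\{Z_t\}$ the attacker's auxiliary series, and $\{\hat X_t\}$ the release. Stationarity is always strict. An *input* is a real stationary series with $EX_0^2\le 1$.

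As in [12], $B$ is the backshift operator, $z=e^{-i\lambda}$, and $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\lambda)\,d\lambda$. The residual spectral density is $f_{X|Z}=f_X-|f_{XZ}|^2/f_Z$. A real filter $\Psi$ is *all-pass* if $|\Psi(z)|=1$. For a stationary series $Y$ with enough moments, set
$$
\bar\gamma_Y(h)=\lim_{T\to\infty}\frac1T\sum_{t=1}^TY_tY_{t+h},\qquad
\bar\gamma_Y(h,k)=\lim_{T\to\infty}\frac1T\sum_{t=1}^TY_tY_{t+h}Y_{t+k}.
$$
These limits exist almost surely and in $L^1$. Moments are taken about zero. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

### 2.1 Utility without a model

**Definition 1.** A *mechanism with memory $M$* is a rule
$$
\hat X_t=\phi(X_{t-M},\dots,X_{t+M};K_t),\tag{1}
$$
where $\phi$ is measurable. The *key* $\{K_t\}$ is any stationary sequence in a standard Borel space, independent of the data.

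The key may contain a permanent secret, fresh noise, and randomly placed block boundaries. Its shift-invariant $\sigma$-field $\mathcal K$ represents its permanent part. A *random all-pass filter* will mean a $\mathcal K$-measurable one. Both $\phi$ and the law of the key may be designed with full knowledge of the law of $\{X_t,Z_t\}$.

**Definition 2.** For $0\le\varepsilon\le1$, a mechanism is *$\varepsilon$-faithful* if, for every input, $E\hat X_0^2<\infty$ and
$$
E\,|\bar\gamma_{\hat X}(h)-\bar\gamma_X(h)|\le\varepsilon\qquad\text{for all }h\ge0.\tag{2}
$$

**Remark 3.** Adding i.i.d. centered noise of variance $\varepsilon$ is $\varepsilon$-faithful and has memory zero. An all-pass filter satisfies (2) with $\varepsilon=0$, so Definition 2 relaxes the guarantee offered in [12]. Some restriction on memory is necessary for a nontrivial theory. From an infinite ergodic record, one could learn the law exactly and publish an independent copy.

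### 2.2 Faithful mechanisms are nearly all-pass

No smoothness or algebraic form is imposed on $\phi$. The utility requirement alone forces it to be nearly linear.

**Theorem 4.** *For every $\varepsilon$-faithful mechanism with memory $M$ there is a random all-pass filter $\Psi$ with the following property. For every $\kappa\ge1$ and every input with $EX_0^4\le\kappa$,*
$$
E\big(\hat X_0-\Psi(B)X_0\big)^2\le C\varepsilon\log^2\big(\kappa(M+2)\big).\tag{3}
$$

Because the dependence on $M$ is so weak, the theorem also characterizes exact utility for mechanisms whose memory is infinite but fading.

**Corollary 5.** *Let $\hat X_t=\phi(\{X_{t+s}\}_{s\in\mathbb Z};K_t)$ be $0$-faithful. Suppose that for each $M$ there is a mechanism with memory $M$ and the same key whose output satisfies $E(\hat X_0-\hat X_0^M)^2\le\tau_M^2$ for every input. If $\tau_M\log^2M\to0$, there is a random all-pass filter $\Psi$ such that $\hat X_t=\Psi(B)X_t$ for every input with finite fourth moment.*

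Within this class, the random all-pass filters of [12] are therefore the only mechanisms with perfect second-order utility.

### 2.3 Privacy against an attacker who sees the whole release

The Linear Incremental Privacy (LIP) of [12] measures what the single value $\hat X_t$ adds to the attacker's knowledge of $X_t$. We allow the attacker to use every published value.

**Definition 6.** When the denominator is positive, the *path privacy* of a release is
$$
\mathcal P=\frac{E\,\mathrm{Var}(X_0\mid\{\hat X_t\},\{Z_t\})}{E\,\mathrm{Var}(X_0\mid\{Z_t\})}\in[0,1].
$$

We assume that the auxiliary series is informative at every frequency. Specifically, $\{X_t,Z_t\}$ has mean zero and a spectral density matrix satisfying, for some $\rho>0$,
$$
f_X>0,\qquad f_Z>0,\qquad |f_{XZ}|^2\ge\rho f_Xf_Z\quad\text{a.e.}\tag{4}
$$
The attacker can then estimate the secret filter as an ordinary transfer function.

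**Proposition 7.** *Let $\{X_t,Z_t\}$ be stationary and ergodic and satisfy (4). Suppose that $E(\hat X_0-\Psi(B)X_0)^2\le\eta$ for a random all-pass filter $\Psi$. Then*
$$
E\,\mathrm{Var}(X_0\mid\{\hat X_t\},\{Z_t\})\le 9\eta/\rho .
$$
*The attack uses only $f_{XZ}$ and the two observed paths. It needs no knowledge of the mechanism or the key.*

Together with Theorem 4, this bounds the privacy of every faithful mechanism, with no Gaussian assumption. For Gaussian data we can match the bound. Assume that, for constants $a,b>0$,
$$
\{X_t,Z_t\}\text{ is centered stationary Gaussian},\quad EX_0^2\le1,\quad f_{X|Z}\ge a,\quad f_X\le b.\tag{5}
$$
Let $\mathcal P^*(\varepsilon,M)$ be the supremum of $\mathcal P$ over all $\varepsilon$-faithful mechanisms with memory $M$.

**Theorem 8.** *Assume (4) and (5). There are $c,C>0$, depending only on $a,b,\rho$, such that for all $0<\varepsilon\le1$ and $M\ge0$,*
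$$
c\,\varepsilon\le\mathcal P^*(\varepsilon,M)\le C\min\{1,\varepsilon\log^2(M+2)\}.
$$
*If $M\ge\varepsilon^{-41}$, then also*
$$
\mathcal P^*(\varepsilon,M)\ge c\min\{1,\varepsilon\log^2(M+2)\}.
$$
*Moreover, fix $0<p<a/\langle f_{X|Z}\rangle$. The least memory $M_p(\varepsilon)$ of an $\varepsilon$-faithful mechanism with $\mathcal P\ge p$ satisfies $\log M_p(\varepsilon)\asymp\varepsilon^{-1/2}$ as $\varepsilon\to0$.*

For $M<\varepsilon^{-41}$ the bounds differ by a factor of at most $C\log^2(2/\varepsilon)$. The exponent 41 has not been optimized.

### 2.4 Stronger forms of utility

Third-order moments are the time-domain counterpart of the bispectrum. Once they must be preserved, additional memory is of no help.

**Theorem 9.** *Consider a mechanism with any finite memory. Suppose that for every input with $|X_t|\le1$ we have $E|\hat X_0|^3<\infty$, condition (2), and*
$$
E\,|\bar\gamma_{\hat X}(h,k)-\bar\gamma_X(h,k)|\le\varepsilon\qquad\text{for all }h,k\ge0.\tag{6}
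$$
*Then there is a $\mathcal K$-measurable integer $N$ such that, for every such input,*
$$
E(\hat X_t-X_{t+N})^2\le C\varepsilon .
$$

By Proposition 7, for bounded ergodic data satisfying (4), the attacker's error is at most $C\varepsilon/\rho$. The order $\varepsilon$ is attained by setting each observation to zero independently with probability $\varepsilon/3$. That mechanism satisfies (2) and (6), and leaves an error of at least $(\varepsilon/3)\,E\,\mathrm{Var}(X_0\mid\{X_t\}_{t\ne0},\{Z_t\})$.

The logarithm also disappears if the spectrum of a Gaussian series must be preserved at full resolution. Let $F_X$ be the spectral measure of the input, and let $\hat F$ be the random measure with Fourier coefficients $\bar\gamma_{\hat X}(h)$.

**Proposition 10.** *Let $\{X_t\}$ be a centered Gaussian input with a spectral density. Suppose that an $\varepsilon$-faithful mechanism with finite memory satisfies $E\|\hat F-F_X\|\le\varepsilon$ for this input, in total variation norm. Then $E(\hat X_0-\Psi(B)X_0)^2\le C\varepsilon$ for some random all-pass filter $\Psi$.*

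## 3 A Mechanism that Attains the Frontier

Deleting a random set of narrow frequency bands, and amplifying the others, hides a fixed share of the data. It barely changes any single autocovariance when the energy is spread over many bands. It fails when a few bands hold most of the energy, so those bands must be left alone. The mechanism below moves between these two treatments slowly, on a logarithmic scale of energy.

### 3.1 Implementation

Fix an integer $m\ge2$ and a number $0<q<1$. Put $n=m^5$ and $\theta_0=\arcsin\sqrt q$. Define the continuous function $\theta(p)$ to be $0$ for $p\le m^{-1/2}$, to be $\theta_0$ for $p\ge m^{-1/4}$, and to be linear in $\log p$ in between.

1. Draw $U$ uniformly from $[0,1)$. For $j=0,\dots,m$, band $j$ consists of the $\lambda\in[-\pi,\pi]$ with $m|\lambda|/\pi+U\in[j,\,j+1-1/m]$.
2. Mark each band independently with probability $q$. The bands and marks are permanent.
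3. Divide time into blocks of length $n$, with a uniformly random offset.
4. For each block $x\in\mathbb R^n$, let $x^j$ be its orthogonal projection onto the Fourier frequencies in band $j$. Let $p_j=\|x^j\|_2^2/\|x\|_2^2$, with $0/0=0$.
5. Release the block $\sum_ju_j(p_j)x^j$, where
$$
u_j(p)=\begin{cases}\sin\theta(p)/\sqrt q&\text{if band $j$ is marked},\\[2pt] \cos\theta(p)/\sqrt{1-q}&\text{otherwise.}\end{cases}
$$

This mechanism has memory $m^5$. A band with $p_j\ge m^{-1/4}$ passes unchanged, while a marked band with $p_j\le m^{-1/2}$ is deleted.

### 3.2 Utility and privacy

**Theorem 11.** *The mechanism of Section 3.1 satisfies (2) for every input, with*
$$
\varepsilon=C\Big(\frac{q}{\log^2m}+\frac{m^{-1/8}}{1-q}\Big).
$$
*Under (5), even an attacker who is given the key has error*
$$
E\,\mathrm{Var}(X_0\mid\{\hat X_t\},\{Z_t\},\{K_t\})\ge(1-o(1))\,aq
$$
*as $m\to\infty$. The term $o(1)$ depends only on $m$ and $b/a$.*

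The release has narrow holes in its spectrum. Proposition 10 shows that some such distortion is unavoidable for a mechanism that beats noise addition by a large factor. We offer the construction as a proof of sharpness; the memory it needs is too large for practical use.

## 4 Illustrations

**Example 1 (FLIP).** Take a FLIP filter with a fixed design spectrum and privacy budget zero, so that its LIP equals one. For ergodic data satisfying (4), Proposition 7 applies with $\eta=0$. The path privacy is therefore zero, however the filter is randomized.

**Example 2 (filtering plus noise).** Let $\hat X_t=A(B)X_t+e_t$ be $\varepsilon$-faithful, where $A$ is a $\mathcal K$-measurable filter and $e_t$ is a function of $K_t$. The zero input gives $Ee_0^2\le\varepsilon$. Sinusoidal inputs then give $E(|A(z)|-1)^2\le4\varepsilon$ at every frequency. So the release is within $9\varepsilon$ in mean square of the output of the all-pass filter $A/|A|$. The gain of $\log^2M$ is thus unavailable to mechanisms of this form.

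**Example 3 (white noise).** Let $(X_t,Z_t)$ be i.i.d. standard normal pairs with squared correlation $0<\rho<1$. Gaussian noise addition gives $\mathcal P=\varepsilon/(1-\rho+\varepsilon)$. Here we may take $a=\langle f_{X|Z}\rangle$, so Theorem 8 gives $\sup_M\mathcal P^*(\varepsilon,M)=1$ for every $\varepsilon>0$. In contrast, $\mathcal P^*(0,M)=0$ for every $M$.

## 5 Conclusion

For finite-memory mechanisms whose utility guarantee covers all inputs and all lags, we have shown the following.

- On inputs with bounded fourth moment, they are random all-pass filters up to an error of order $\varepsilon\log^2M$.
- For Gaussian data satisfying (4) and (5), the best path privacy has order $\min(1,\varepsilon\log^2M)$ when $M\ge\varepsilon^{-41}$.
- On bounded inputs, preserving third-order moments too forces a random time shift, up to an error of order $\varepsilon$.

These results concern an attacker with an infinitely long record. They do not rule out protection for records comparable in length to the memory, or when utility is required only at lags much shorter than the memory. The exact order of the frontier for $M<\varepsilon^{-41}$ remains open.

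## Appendix A

Write $E_{\mathcal K}$ for conditional expectation given $\mathcal K$, and let $\nu$ be the conditional law of $K_0$ given $\mathcal K$. For a series $Y$, put
$$
\phi(Y;k)=\phi(Y_{-M},\dots,Y_M;k),\qquad\bar\phi(Y)=\int\phi(Y;k)\,\nu(dk),\qquad\beta=\bar\phi(0).
$$
For an input $X$ we have $\bar\phi(X)=E[\hat X_0\mid X,\mathcal K]$. We use two facts repeatedly.

First, apply the mean ergodic theorem to the shift of the key alone. Averages of $\phi(X;K_h)$ over long intervals of $h$ then converge to $\bar\phi(X)$ in $L^2$, and in $L^3$ if $\hat X_0\in L^3$.

Second, conditioning inside (2) gives, for every input $W$,
$$
E\,\big|E_{\mathcal K}[\hat W_0\hat W_h]-E[W_0W_h]\big|\le\varepsilon.\tag{7}
$$
Condition (6) gives the same bound for triple products.

The following lemma splices several series into one input. A mechanism with finite memory must treat the pieces separately, yet preserve the moments that link them.

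**Lemma 12.** *(a) For an $\varepsilon$-faithful mechanism with finite memory and jointly stationary inputs $X,Y$,*
$$
E\,\big|E_{\mathcal K}[\bar\phi(X)\bar\phi(Y)]-E[X_0Y_0]\big|\le\varepsilon,\qquad E(\hat X_0-\bar\phi(X))^2\le2\varepsilon.\tag{8}
$$
*In particular $E\beta^2\le\varepsilon$.*

*(b) Under the hypotheses of Theorem 9, (8) holds for inputs bounded by one. For jointly stationary $Y^1,Y^2,Y^3$ bounded by one,*
$$
E\,\Big|E_{\mathcal K}\prod_{i=1}^3\bar\phi(Y^i)+2\beta^2\sum_{i=1}^3E_{\mathcal K}\bar\phi(Y^i)+13\beta^3-E\prod_{i=1}^3Y^i_0\Big|\le20\varepsilon.\tag{9}
$$

*Proof.* (a) Let $L>2M$ and $h=L+2M$. Form the word consisting of $X_1,\dots,X_L$, then $2M$ zeros, then $Y_1,\dots,Y_L$, then $2M$ zeros. Repeat this word periodically and apply an independent uniform shift. The result $W$ is an input, with $E[W_0W_h]=(L/h)E[X_0Y_0]$.

In each period, all but $O(M)$ windows lie inside one of the two data stretches. Each exceptional window is a window of $X$ or of $Y$ with some entries replaced by zero. Such windows have finitely many laws, which do not depend on $L$. Each gives a square-integrable output, because it occurs in $W$ with positive probability. Therefore
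$$
E_{\mathcal K}[\hat W_0\hat W_h]=\tfrac12E_{\mathcal K}\big[\phi(X;K_0)\phi(Y;K_h)+\phi(Y;K_0)\phi(X;K_h)\big]+O(1/L),
$$
with the remainder measured in $L^1$. Averaging (7) over $L$ and passing to the limit gives the first bound in (8). For the second,
$$
E(\hat X_0-\bar\phi(X))^2=E\hat X_0^2-E\bar\phi(X)^2\le(EX_0^2+\varepsilon)-(EX_0^2-\varepsilon).
$$

(b) The input $W$ above is bounded by one if $X$ and $Y$ are, so (8) still holds.

For (9), choose $h\in(2L,3L]$ and $k\in(8L,9L]$. In a word of length $20L$, place the first $L$ values of $Y^1,Y^2,Y^3$ at offsets $0,h,k$, with zeros elsewhere. Repeat and shift as before. The third moment of this input at lags $(h,k)$ is $\frac1{20}E\prod_iY^i_0$.

The seven numbers $0,\pm h,\pm(k-h),\pm k$ are at least $2L$ apart modulo $20L$. The triples $(t,t+h,t+k)$ in one period therefore fall into three groups:

- $L$ triples meet the three data stretches at matching positions;
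- $6L$ triples have exactly one point in a data stretch, $2L$ for each stretch;
- $13L$ triples meet no data stretch.

Edge windows contribute $O(1/L)$ as before. Average over $h$ and $k$ independently and let $L\to\infty$. By $L^3$ convergence, the three groups give the first three terms in (9), each divided by 20. ∎

**Proof of Theorem 4**

*Step 1: periodic sequences.* Let $n=2^J$ be the least power of two with $n\ge4M+2$. On real $n$-periodic sequences use the inner product $(x,y)=n^{-1}\sum_{t=1}^nx_ty_t$ and its norm $|x|$. For a random periodic sequence $Y$, put $\|Y\|^2=E|Y|^2$. Define $(\Phi x)_t=\bar\phi(B^{-t}x)$. The random map $\Phi$ commutes with $B$.

Let $|x|,|y|\le R$ with $R\ge1$. Apply (8) to the pair that equals a common uniform shift of $(x,y)$ with probability $R^{-2}$, and is zero otherwise. Since $E\beta^2\le\varepsilon$,
$$
|E(\Phi x,\Phi y)-(x,y)|\le2\varepsilon R^2 .
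$$
Expanding a square, we find that if $\sum_ic_ix^i=0$ and all $|x^i|\le R$, then
$$
\Big\|\sum_ic_i\Phi x^i\Big\|\le\sqrt{2\varepsilon}\,R\sum_i|c_i|.\tag{10}
$$

Let $\Phi^\circ x=|x|\,\Phi(x/|x|)$, with $\Phi^\circ0=0$. Suppose $G=\sum_sG_sB^s$ is real and $\sum_s|G_s|\le2$. Write the identity $Gx-\sum_sG_sB^sx=0$ as a relation among unit vectors. Its coefficients have absolute sum at most $4|x|$, so (10) gives
$$
\|\Phi^\circ Gx-G\Phi^\circ x\|\le6\sqrt\varepsilon\,|x|.\tag{11}
$$

*Step 2: splitting the frequencies.* We follow the splitting used by the fast Fourier transform. At level $k=0,\dots,J$, partition $\mathbb Z/n\mathbb Z$ into the classes $I=\{j:j\equiv\pm r \bmod 2^k\}$. Each class has at most two children at the next level. Let $P_I$ project onto the frequencies $2\pi j/n$ with $j\in I$.

The projection for a single residue $r$ is
$$
2^{-k}\sum_{s=0}^{2^k-1}e^{2\pi irs/2^k}B^{sn/2^k}.
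$$
Hence $P_I$ is a real filter whose coefficients have absolute sum at most 2.

Put $F_k=\sum_IP_I\Phi^\circ P_Ix$, summed over level $k$, so that $F_0=\Phi^\circ x$. Writing $I'$ for the parent of $I$,
$$
F_{k+1}-F_k=\sum_{I\text{ at level }k+1}P_I\big(\Phi^\circ P_I-P_I\Phi^\circ\big)(P_{I'}x).
$$
The summands are orthogonal. By (11),
$$
\|F_{k+1}-F_k\|^2\le36\varepsilon\sum_I|P_{I'}x|^2\le72\varepsilon|x|^2 .
$$

At level $J$, the range of $P_I$ consists of the sinusoids of one frequency. It is a copy of $\mathbb C$, or of $\mathbb R$ at frequencies $0$ and $\pi$, on which real filters act as scalars. Fix a unit vector $e_I$ in each range. Let $\Lambda$ be the unique real circular filter with $\Lambda e_I=P_I\Phi e_I$ for all $I$. It is $\mathcal K$-measurable and does not depend on $x$.

Every unit vector $v$ in the range of $P_I$ equals $Ge_I$ for a filter allowed in (11). Indeed, we can take $G=\pm1$, or $G_s=(2/n)\cos(2\pi js/n+\alpha)$ for $0\le s<n$ and a suitable $\alpha$. Thus
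$$
\|P_I\Phi^\circ v-\Lambda v\|=\|P_I(\Phi^\circ Ge_I-G\Phi^\circ e_I)\|\le6\sqrt\varepsilon .
$$
Homogeneity and orthogonality give $\|F_J-\Lambda x\|\le6\sqrt\varepsilon|x|$. Summing over the levels,
$$
\|\Phi^\circ x-\Lambda x\|\le(9J+6)\sqrt\varepsilon\,|x|.\tag{12}
$$

*Step 3: amplitudes.* If $|x|\le1$, then (10) gives $\|\Phi x-\Phi^\circ x\|\le2\sqrt{2\varepsilon}$. For a unit vector $v$ and $1\le s\le s'\le2s$, it gives
$$
\|\Phi(s'v)/s'-\Phi(sv)/s\|\le3\sqrt{2\varepsilon}.
$$
Chaining this bound from $1$ to $|x|$ and using (12), we obtain for all $x$
$$
\|\Phi x-\Lambda x\|^2\le C\varepsilon\big\{1+J^2|x|^2+|x|^2\log^2(e+|x|^2)\big\}.\tag{13}
$$

*Step 4: stationary inputs.* Let $x$ be the periodic extension of $X_1,\dots,X_n$. It is independent of the key, with $E|x|^2\le1$ and $E|x|^4\le\kappa$. The inequalities $e+u\le(e+\kappa)(1+u/\kappa)$ and $\log^2(1+s)\le s$ give
$$
u\log^2(e+u)\le2u\log^2(e+\kappa)+2u^2/\kappa .
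$$
So the right side of (13) has expectation at most $C\eta$, where $\eta=\varepsilon\log^2(\kappa(M+2))$.

For $M<t\le n-M$ we have $(\Phi x)_t=\bar\phi(B^{-t}X)$. Also $(\Lambda x)_t=A_t(B)X_t$, where $A_t(B)=\sum_{s=t-n}^{t-1}\ell_sB^s$ and $\ell_s$ are the $n$-periodic coefficients of $\Lambda$. By stationarity and (13),
$$
\frac1n\sum_{t=M+1}^{n-M}E\big(\bar\phi(X)-A_t(B)X_0\big)^2\le C\eta .
$$
Let $A$ be the average of these $n-2M\ge n/2$ filters. By convexity,
$$
E\big(\bar\phi(X)-A(B)X_0\big)^2\le C\eta.\tag{14}
$$

*Step 5: the gain.* Fix $\lambda$ and take the input $Y_t=\sqrt2\cos(\lambda t+\alpha)$ with $\alpha$ uniform. Given $\mathcal K$, the $L^2$ norm of $A(B)Y_0$ is $|A(z)|$. By (8), the conditional $L^2$ norm $s$ of $\bar\phi(Y)$ satisfies $E(s-1)^2\le E|s^2-1|\le\varepsilon$. So (14) gives
$$
E(|A(z)|-1)^2\le C\varepsilon\log^2(M+2)\quad\text{for every }\lambda .
$$
Set $\Psi=A/|A|$, with $\Psi=1$ where $A=0$. For any input $X$,
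$$
E\big(A(B)X_0-\Psi(B)X_0\big)^2=\int E(|A(z)|-1)^2\,dF_X(\lambda)\le C\varepsilon\log^2(M+2).
$$
Combining this with (14) and the second bound in (8) proves (3). ∎

**Proof of Corollary 5**

By the Cauchy–Schwarz inequality, the approximating mechanism with memory $M$ is $(2\tau_M+\tau_M^2)$-faithful for large $M$. Let $\Psi_M$ be its filter from Theorem 4. Then $\Psi_M(B)X_0\to\hat X_0$ in $L^2$, uniformly over inputs with $EX_0^4\le\kappa$.

Sinusoidal inputs show that $\sup_\lambda E|\Psi_M(z)-\Psi_{M'}(z)|^2\to0$ as $M,M'\to\infty$. Along a sufficiently sparse subsequence, $\Psi_M(z)$ therefore converges almost surely for each $\lambda$. Let $\Psi$ be the limit where it exists, and $1$ elsewhere. Fubini's theorem and dominated convergence give $\Psi_M(B)X_0\to\Psi(B)X_0$ along this subsequence, for every input. ∎

**Proof of Proposition 7**

Condition on the ergodic component of $\{X_t,Z_t,K_t\}$. This fixes $\Psi$. It leaves the law of $\{X_t,Z_t\}$ unchanged, because that law is ergodic. Let $R_t=\hat X_t-\Psi(B)X_t$ have conditional mean square $r^2$, so that $Er^2\le\eta$.

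Since $Z$ has a spectral density, so do its cross-spectra, and
$$
f_{\hat XZ}=\Psi f_{XZ}+f_{RZ},\qquad\langle|f_{RZ}|^2/f_Z\rangle\le r^2 .
$$
The inequality holds because its left side is the mean square of the linear projection of $R_0$ on $\{Z_t\}$.

By the ergodic theorem, the observed paths determine $f_{\hat XZ}$ and the spectral measure of $\hat X$. Let $\tilde\Psi$ be the phase factor of $f_{\hat XZ}/f_{XZ}$, taken to be $1$ where the ratio vanishes. It is a nearest point on the unit circle to that ratio, so $|\tilde\Psi-\Psi|\le2|f_{RZ}/f_{XZ}|$. By (4),
$$
\langle|\tilde\Psi-\Psi|^2f_X\rangle\le4r^2/\rho .
$$
The attacker reports $\tilde\Psi(B^{-1})\hat X_0$. All-pass filtering preserves mean squares, so the conditional $L^2$ error equals the norm of $\hat X_0-\tilde\Psi(B)X_0$. This is at most $r+2r/\sqrt\rho\le3r/\sqrt\rho$. ∎

**Proof of Theorem 8**

A stationary Gaussian series with a spectral density is ergodic. The denominator of $\mathcal P$ is $\langle f_{X|Z}\rangle\in[a,1]$. The upper bound therefore follows from Theorem 4 with $\kappa=3$ and Proposition 7.

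Since $f_{X|Z}\ge a$, subtracting $a$ from $f_X$ leaves the spectral matrix nonnegative definite. We may thus write
$$
X_t=X'_t+\zeta_t,\qquad\zeta_t\text{ i.i.d. }N(0,a),\text{ independent of }\{X'_t,Z_t\}.\tag{15}
$$
If we add Gaussian noise of variance $\varepsilon$, even an attacker who is given $\{X'_t\}$ has error $a\varepsilon/(a+\varepsilon)$. This proves $\mathcal P^*\ge c\varepsilon$.

The remaining claims use Theorem 11, which is proved below. Suppose $M\ge\varepsilon^{-41}$. We may assume $\varepsilon$ is small, since otherwise the bound $c\varepsilon$ suffices. Take $m=\lfloor M^{1/5}\rfloor$ and $q=\min\{1/2,\,c_0\varepsilon\log^2m\}$, with $c_0$ a small absolute constant. Then $m^{-1/8}\le C\varepsilon^{41/40}$. By Theorem 11, the mechanism is $\varepsilon$-faithful and has $\mathcal P\ge aq/2$.

For the last claim, fix $q<1$ with $aq>p\langle f_{X|Z}\rangle$. Take $m=\lceil\exp(C_0\varepsilon^{-1/2})\rceil$ with $C_0$ large. Theorem 11 gives $\log M_p(\varepsilon)=O(\varepsilon^{-1/2})$, and the upper bound on $\mathcal P^*$ gives the reverse inequality. ∎

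**Proof of Theorem 9**

On $\{-1,1\}^{2M+1}$ expand $\bar\phi=\sum_Ac_A\chi_A$, where $A\subseteq\{-M,\dots,M\}$ and $\chi_A(y)=\prod_{t\in A}y_t$. The coefficients are $\mathcal K$-measurable. Let $N$ be the least index maximizing $c_{\{N\}}$. It does not depend on the input.

Fix an input $X$ bounded by one. Given $X$, let $S_t$ be independent signs with means $X_t$. Let $\xi$ and $\xi'$ be independent sequences of fair signs, independent of $(X,S)$. Obtain $\xi''$ from $\xi$ by flipping each entry independently with probability $1/4$.

Apply (8) to the pairs $(0,0)$, $(\xi,\xi)$, $(\xi,\xi'')$ and $(X,X)$. Apply (9) to the triples $(\xi,\xi',\xi\xi')$ and $(X,\xi,\xi S)$, where products are entrywise. Let $\delta$ be the sum of the six absolute values appearing inside the outer expectations. Then $\delta$ is $\mathcal K$-measurable and $E\delta\le44\varepsilon$. The four pairs give
$$
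\beta^2\le\delta,\quad\Big|\sum_Ac_A^2-1\Big|\le\delta,\quad\Big|\sum_A2^{-|A|}c_A^2-\tfrac12\Big|\le\delta,\quad E_{\mathcal K}\bar\phi(X)^2\le EX_0^2+\delta.\tag{16}
$$

Suppose first that $\delta\le c_0$, for a small absolute constant $c_0$. The sequences $\xi'$, $\xi\xi'$ and $\xi S$ all have the law of $\xi$. By (16), the terms involving $\beta$ in (9) are therefore $O(\delta)$.

The first triple now gives $\sum_Ac_A^3\ge1-C\delta$. Since $\sum_Ac_A^3\le(\max_Ac_A)\sum_Ac_A^2$, some set $A_*$ has $c_{A_*}\ge1-C\delta$. Hence
$$
|c_{A_*}^2-1|+\sum_{A\ne A_*}c_A^2\le C\delta.\tag{17}
$$
The third bound in (16) gives $|2^{-|A_*|}-1/2|\le C\delta$. For small $c_0$ this forces $|A_*|=1$, and so $A_*=\{N\}$.

For a fixed sign sequence $s$, averaging over $\xi$ and using (17) gives
$$
E_{\mathcal K}[\bar\phi(\xi)\bar\phi(\xi s)]=\sum_Ac_A^2\chi_A(s)=s_N+O(\delta),
$$
uniformly in $s$. The second triple has moment $E[X_0S_0]=EX_0^2$. Therefore
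$$
E_{\mathcal K}[\bar\phi(X)X_N]=E_{\mathcal K}[\bar\phi(X)S_N]=EX_0^2+O(\delta).
$$
With the last bound in (16), this gives $E_{\mathcal K}(\bar\phi(X)-X_N)^2\le C\delta$.

If instead $\delta>c_0$, the same quantity is at most $2(1+\delta)+2\le C\delta$. Take expectations and use the second bound in (8). ∎

**Proof of Proposition 10**

Given $\mathcal K$, expand $\bar\phi(X)$ in Hermite polynomials of the Gaussian vector $(X_{-M},\dots,X_M)$. Let $w_k$ be the unconditional mean square of the part of degree $k$. Write the part of degree one as $A(B)X_0$.

Apply (8) with $Y=sX+\sqrt{1-s^2}\,X^*$, where $X^*$ is an independent copy of $X$. Mehler's formula gives $|\sum_ks^kw_k-sEX_0^2|\le\varepsilon$. Taking $s=0,\frac12,1$ yields $w_0\le\varepsilon$ and
$$
\tfrac14\sum_{k\ge2}w_k\le\tfrac12w_0+\tfrac12\sum_kw_k-\sum_k2^{-k}w_k\le2\varepsilon .
$$
With (8), it follows that $E(\hat X_0-A(B)X_0)^2\le11\varepsilon$.

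Now condition on the ergodic component of $\{X_t,K_t\}$. The series $\hat X$ and $A(B)X$ then have spectral measures $\hat F$ and $|A|^2F_X$. Let $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. The Cauchy–Schwarz inequality for cross-spectra bounds $H^2(\hat F,|A|^2F_X)$ by the conditional mean square of $\hat X_0-A(B)X_0$. Also $H^2(\hat F,F_X)\le\|\hat F-F_X\|$.

The triangle inequality for $H$ gives $E\int(|A|-1)^2dF_X\le C\varepsilon$. Take $\Psi=A/|A|$ as before. ∎

**Proof of Theorem 11**

*Utility.* Let $\tilde X$ be the output obtained when every gain $u_j$ is replaced by 1. Each frequency lies outside all bands with probability $1/m$. Hence $E(\tilde X_0-X_0)^2\le1/m$ and $E\tilde X_0^2\le1$, which gives
$$
E|\bar\gamma_{\tilde X}(h)-\bar\gamma_X(h)|\le2m^{-1/2}.\tag{18}
$$

Fix $h$, and condition on $U$ and the block offset. Each block splits into at most two intervals $I$ on which $t+h$ stays within a single block. For one such interval, let $x$ and $y$ be the blocks containing $I$ and $I+h$, with energy shares $p_j$ and $p'_j$. Index $x^j$ and $y^k$ by actual time and extend them periodically. Then
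$$
\sum_{t\in I}(\hat X_t\hat X_{t+h}-\tilde X_t\tilde X_{t+h})=\sum_{j,k}\big(u_j(p_j)u_k(p'_k)-1\big)c_{jk},\qquad c_{jk}=\sum_{t\in I}x^j_ty^k_{t+h}.\tag{19}
$$
Each factor in parentheses has absolute value at most $1/(1-q)$.

Consider first $j\ne k$. A band is a union of at most two arcs, so the coefficients of its projection have absolute sum $O(\log n)$, by the usual bound on the Dirichlet kernel. Thus $E(x^j_t)^2$ and $E(y^k_t)^2$ are $O(\log^2n)$ for every $t$.

Distinct bands are at least $\pi/m^2$ apart. Smooth the indicator of a neighborhood of band $j$ with an even $C^\infty$ bump at this scale. This gives a real symmetric filter $G$ with response 1 on band $j$ and 0 on the other bands, and with
$$
|G_s|\le C|s|^{-1}(1+|s|/m^2)^{-2}\qquad(s\ne0).
$$
Since $Gx^j=x^j$ and $Gy^k=0$,
$$
c_{jk}=\sum_sG_s\Big(\sum_{t\in I-s}-\sum_{t\in I}\Big)x^j_t\,y^k_{t+s+h}.
$$
At most $2|s|$ terms survive in the inner difference. So $E|c_{jk}|\le Cm^2\log^2n$. The terms with $j\ne k$ in (19) therefore have total $L^1$ norm at most $Cm^4\log^2n/(1-q)$.

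For the terms with $j=k$, condition on $X$ as well, so that only the marks are random. We have
$$
|c_{jj}|\le\sqrt{p_jp'_j}\,\|x\|_2\|y\|_2,\qquad E[u_j(p)u_j(p')]=\cos\big(\theta(p)-\theta(p')\big).
$$
The function $\theta$ is Lipschitz in $\log p$ with constant $4\theta_0/\log m$, and $\theta_0^2\le Cq$. The inequality $2|\log r|\le|r-1/r|$, with $r=(p/p')^{1/4}$, gives
$$
\sqrt{pp'}\,\log^2(p/p')\le4(\sqrt p-\sqrt{p'})^2\le4(p+p').
$$
Since $\sum_jp_j\le1$ and $\sum_jp'_j\le1$, the diagonal sum has conditional mean at most $Cq\|x\|_2\|y\|_2/\log^2m$ in absolute value.

The diagonal terms are conditionally independent. They vanish unless $\min(p_j,p'_j)<m^{-1/4}$, and in that case $p_jp'_j\le m^{-1/4}(p_j+p'_j)$. The conditional variance of their sum is thus at most $2m^{-1/4}\|x\|_2^2\|y\|_2^2/(1-q)^2$.

Finally, $E\|x\|_2\|y\|_2\le n=m^5$. So (19) has $L^1$ norm at most
$$
Cn\Big(\frac q{\log^2m}+\frac{m^{-1/8}}{1-q}\Big).
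$$
Averaging over the blocks and adding (18) proves the utility bound.

*Privacy.* Condition on the key, and let $x$ be the block containing time 0. Let $\mathcal E$ be the event that $p_j\le m^{-1/2}$ for all $j$.

The covariance matrix of $x$ lies between $aI_n$ and $bI_n$. Each band contains at most $n/m+2$ Fourier frequencies, so Gaussian moment bounds give $E\|x^j\|_2^6\le C(bn/m)^3$. Also $P(\|x\|_2^2<an/2)\le P(\chi^2_n<n/2)\le8/n$. By Markov's inequality and a union bound,
$$
P(\mathcal E^c)\le\frac8n+\frac{C(m+1)(bn/m)^3}{(m^{-1/2}an/2)^3}\le C(b/a)^3m^{-1/2}.\tag{20}
$$

Use the decomposition (15). Let $Q$ project this block onto the marked bands, and let $d$ be its rank. Let $\mathcal R$ be generated by the key, $\{X'_t,Z_t\}$, the values of $\zeta$ outside the block, and $(I_n-Q)\zeta$ inside it.

On $\mathcal E$ all marked bands of this block are deleted, and all other gains equal $(1-q)^{-1/2}$. The entire release then coincides with an $\mathcal R$-measurable sequence. Consequently, on $\mathcal E$, any estimate of $x$ based on the release, $\{Z_t\}$ and the key coincides with an $\mathcal R$-measurable vector.

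In each of $d$ orthonormal directions spanning the range of $Q$, the error on $\mathcal E$ therefore has the form $g-v$. Here $v$ is $\mathcal R$-measurable, and $g\sim N(0,a)$ is independent of $\mathcal R$. The normal density is symmetric and unimodal, so $|g-v|$ is stochastically at least $|g|$. With (20),
$$
E\big[1_{\mathcal E}(g-v)^2\big]\ge E\min(g^2,am^{1/4})-am^{1/4}P(\mathcal E^c)\ge(1-o(1))\,a,
$$
uniformly in the key and in $q$.

The total error on the block is thus at least $(1-o(1))ad$. Averaging over the key gives $Ed=nq(1-1/m)$. By stationarity and the uniform block offset, the optimal error at time 0 equals the expected optimal error on the block divided by $n$. This proves the privacy bound. ∎
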